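\documentclass[11pt,3p,authoryear]{elsarticle}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\newtheorem{mydef}{Definition}
\newtheorem{as}{Assumption}
\newtheorem{bsp}{Example}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}

\begin{document}
\begin{frontmatter}

\title{Recovering preference systems from labels of preference strength:\\
A short proof and its application to\\ decision making under uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Jansen, Blocher, Augustin \& Schollmeyer (2022, Int. J. Approx. Reason.) showed that a preference system on $n$ consequences can be recovered exactly by repeatedly labelling pairs of consequences on a scale with $r\geq 2$ levels. We give a two-paragraph proof of this theorem under the original assumptions. It compares two pairs only in the last set in which they are labelled together. The argument lowers the bound on the number of rounds from $\lceil (n^2-1)/(r-1)\rceil$ to $\lceil \binom{n}{2}/(r-1)\rceil$ for $n\geq 2$, which is optimal up to one round. The recovery theorem for a single round, which previously had a long proof of its own, becomes a special case. We also give short proofs of the companion results on recovery from consideration times and on stopping elicitation early.
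\end{abstract}

\end{frontmatter}

\section{Introduction}
People can often say that one improvement matters more to them than another without being able to attach a number to either. The preference systems of \citet{jsa2018} record such judgements in two relations, one on consequences and one on exchanges of consequences. Asking for the second relation directly takes on the order of $n^4$ questions for $n$ consequences. \citet{jbas}, cited below as JBAS, avoid this by inferring it from consideration times or from labels of preference strength.

This note concerns the question behind their results: \textit{Why do coarse labels suffice for exact recovery?} JBAS state six propositions. We take as the main theorem their most general result on labels, Proposition~5, together with its single-round counterpart, Proposition~4.\footnote{Numbers of statements in JBAS refer to the arXiv version.} Under assumptions recalled below, these make three claims:
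\begin{itemize}
\item[(I)] Hierarchical label elicitation returns the true preference system for every number $r\geq 2$ of strength labels.
\item[(II)] It needs at most $\max\{1,\lceil\frac{n^2-r}{r-1}\rceil+1\}$ rounds.
\item[(III)] A single round, even an incomplete one, yields a sub-system of the true system and preserves consistency. With enough labels, a complete round yields the true system.
\end{itemize}
We prove all three from the definitions, with a better bound in (II).

The only earlier proof we know is that of JBAS; \citet{habil} gives an informal account of their work. The procedures and assumptions are theirs. So are two observations that we reuse: a tie between strictly ordered pairs conflicts with the stopping rules, and a split removes at least $r-1$ pairs. Our contribution is an arrangement of the proof in which almost nothing else is needed. The device of following two items until a recursive partition separates them is familiar from the analysis of Quicksort (see, e.g., \citealp[Chapter~1]{mr}). For related problems in other models, see \citet{gerasimou} on eliciting ordinal intensities, \citet{villemaud} on refining a ranking by coarse ratings, and \citet{es} on response times.

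Section~\ref{summary} explains the idea in words, and Section~\ref{prel} fixes notation. Section~\ref{labels} contains the entire proof of (I)--(III), which Section~\ref{discussion} compares with the original. The remaining material is supplementary: Section~\ref{times} treats consideration times, Section~\ref{decisions} treats decisions, and Section~\ref{examples} gives two examples. Section~\ref{outlook} closes with an open question.

\section{The argument for a non-mathematical audience}\label{summary}
A decision maker sorts improvements into a few piles according to their strength. If every pile is used and some pile holds more than one item, each pile is sorted again on a fresh scale. The decision maker never puts a weaker improvement above a stronger one, and puts unequal improvements together only when no pile is free.

Now watch two unequal improvements. If they land in the same pile, then every pile is used and one holds two items, so both will be sorted again. Hence, the last time they are sorted together, they land in different piles, in the correct order. There is such a last time because the piles keep shrinking.

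\section{Preliminaries}\label{prel}
Let $A$ be a set of $n\geq1$ consequences. For a binary relation $R$ on a set $M$, write $P_R=R\setminus R^{-1}$ for its strict part, $I_R=R\cap R^{-1}$ for its indifference part, and $C_R=(M\times M)\setminus(R\cup R^{-1})$ for its incomparable part. The next definition goes back to \citet{jsa2018}.

\begin{mydef}
A \textbf{preference system} $\mathcal A=[A,R_1,R_2]$ consists of a relation $R_1$ on $A$ and a relation $R_2$ on $R_1$. A function $u:A\to[0,1]$ \textbf{represents} $\mathcal A$ if
\begin{itemize}
\item[i)] $u(a)-u(b)$ is positive for $(a,b)\in P_{R_1}$ and zero for $(a,b)\in I_{R_1}$, and
\item[ii)] $u(a)-u(b)-u(c)+u(d)$ is positive for $((a,b),(c,d))\in P_{R_2}$ and zero for $((a,b),(c,d))\in I_{R_2}$.
\end{itemize}
The system is \textbf{consistent} if the set $\mathcal U_{\mathcal A}$ of its representations is non-empty.
\end{mydef}

The true system is $\mathcal A^*=[A,R_1^*,R_2^*]$. The letters $e,f$ denote pairs in $A\times A$, and $e\succ f$ abbreviates $(e,f)\in P_{R_2^*}$. We call a pair \textit{strict} if it lies in $P_{R_1^*}$ and \textit{indifferent} if it lies in $I_{R_1^*}$. The number of strict pairs is denoted by $p$, so $p\leq\binom n2$.

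A system $\mathcal A$ is a \textit{sub-system} of $\mathcal A^*$ if $R_i\subseteq R_i^*$ for $i=1,2$. We call it \textit{faithful} if also $P_{R_i}\subseteq P_{R_i^*}$ for $i=1,2$. In that case every condition that $\mathcal A$ puts on $u$ is also a condition of $\mathcal A^*$. Thus
\begin{equation}\label{nested}
\mathcal U_{\mathcal A^*}\subseteq\mathcal U_{\mathcal A},
\end{equation}
and $\mathcal A$ is consistent whenever $\mathcal A^*$ is.

\section{Recovery of preference systems}
\subsection{Label elicitation}\label{labels}
When a set $N\subseteq A\times A$ is presented, the decision maker answers with a labelling function
\[
\ell_N:N\to\{\mathbf n,\mathbf c,0,1,\dots,r\}.
\]
The positive labels grade strict preference, $0$ marks indifference, $\mathbf c$ marks strict preference of unspecified strength, and $\mathbf n$ marks all other pairs. An inequality between labels can hold only if both are numbers. We write $N_x=\ell_N^{-1}(\{x\})$.

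\textbf{Hierarchical label elicitation} (JBAS, Algorithm~2) presents $A\times A$ in round one. A presented set $N$ is \textit{split} if
\[
|N|>r\qquad\text{and}\qquad N_1,\dots,N_r\text{ are all non-empty}.
\]
In that case each of $N_1,\dots,N_r$ is presented in the next round. The procedure ends after a round without a split. The sets of one round are disjoint, so each pair $e$ collects a sequence of labels, its \textit{history} $h(e)$. The output is defined as follows:
\begin{itemize}
\item $e\in R_1$ iff the first label of $e$ is not $\mathbf n$.
\item $(e,f)\in R_2$ iff $h(e)=h(f)\notin\{(\mathbf n),(\mathbf c)\}$, or $h(e)$ has the greater label at the first position where the two histories differ.
\end{itemize}

The conditions on $\ell_N$ are Assumptions~4, 5 and~6 of JBAS.\footnote{Their Assumption~4 prescribes $0$ for indifferent pairs, a label outside $\{\mathbf n,0\}$ for strict pairs, and $\mathbf n$ for reversed strict pairs and incomparable pairs. Assumption~\ref{ordinal} says this one pair at a time, so that it also makes sense when $N$ is not closed under reversal.} Their Assumption~7 imposes these on every $N\subseteq A\times A$. We need them only for the sets actually presented.

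\begin{as}\label{ordinal}
For $e\in N$, we have $\ell_N(e)=\mathbf n$ iff $e\notin R_1^*$, and $\ell_N(e)=0$ iff $e\in I_{R_1^*}$.
\end{as}

\begin{as}\label{cardinal}
For $e,f\in N\cap R_1^*$:
\begin{itemize}
\item[i)] $\ell_N(e)>\ell_N(f)$ implies $e\succ f$.
\item[ii)] $\ell_N(e)=\ell_N(f)=0$ implies $(e,f)\in I_{R_2^*}$.
\item[iii)] $\mathbf c\in\{\ell_N(e),\ell_N(f)\}$ iff $(e,f)\in C_{R_2^*}$.
\end{itemize}
\end{as}

\begin{as}\label{full}
If two pairs $e\succ f$ in $N$ receive the same positive label, then $N_1,\dots,N_r$ are all non-empty.
\end{as}

We can now prove the main theorem.

\begin{prop}\label{main}
Let $r\geq2$, and let Assumptions~\ref{ordinal}--\ref{full} hold for every presented set. Then hierarchical label elicitation returns $\mathcal A^*$ after at most $\max\{1,\lceil\frac{p}{r-1}\rceil\}$ rounds.
\end{prop}
\textit{Proof.} Suppose that a pair $e$ is labelled in round $t\geq2$. It has then passed through $t-1$ splits. Each of them separated it for good from at least $r-1$ pairs, one for each other positive label. These pairs and $e$ itself have received positive labels, so they are strict by Assumption~\ref{ordinal}. Hence $(t-1)(r-1)<p$, which gives termination and the bound.

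Assumption~\ref{ordinal} gives $R_1=R_1^*$. Fix $e,f\in R_1^*$, possibly equal. If they are incomparable under $R_2^*$, one of them has history $(\mathbf c)$ by Assumption~\ref{cardinal}~iii), so they are incomparable under $R_2$ too. Otherwise, by Assumptions~\ref{ordinal} and~\ref{cardinal}~iii), their labels are numbers in every presented set containing both. Let $N$ be the \textit{last} such set. The two histories agree before $N$, and if they also agree at $N$, both end there. So $R_2$ ranks $e$ and $f$ exactly as $\ell_N$ does. Since $R_2^*$ also compares $e$ and $f$, it suffices by symmetry to show
\begin{equation}\label{key}
e\succ f\quad\Longleftrightarrow\quad\ell_N(e)>\ell_N(f).
\end{equation}
Assumption~\ref{cardinal}~i) gives (\ref{key}) whenever the labels differ. So suppose that $e\succ f$ and both have label $x$. Then $x>0$ by Assumption~\ref{cardinal}~ii). All $r$ positive labels occur in $N$ by Assumption~\ref{full}, and $x$ occurs at least twice, so $|N|>r$. Thus $N$ is split, and $N_x$ is a later presented set containing both $e$ and $f$, a contradiction.
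\hfill$\square$\\[.2cm]
This proves (I). It also proves (II), because $p\leq\binom n2\leq n^2-1$ and
\[
\Bigl\lceil\frac{n^2-1}{r-1}\Bigr\rceil=\Bigl\lceil\frac{n^2-r}{r-1}\Bigr\rceil+1.
\]

Claim (III) concerns \textbf{basic label elicitation}, which collects the labels $\ell=\ell_{A\times A}$ of some or all pairs and then stops. A presented pair enters $R_1$ unless its label is $\mathbf n$. If its label is $0$, its reversal enters too, with label $0$. For $e,f\in R_1$, we put $(e,f)$ into $R_2$ iff $\ell(e)>\ell(f)$ or $\ell(e)=\ell(f)=0$.

\begin{cor}\label{single}
Let $\ell$ satisfy Assumptions~\ref{ordinal} and~\ref{cardinal}.
\begin{itemize}
\item[i)] For every $r\geq1$ and every selection of pairs, basic label elicitation gives a faithful sub-system of $\mathcal A^*$. This sub-system is consistent if $\mathcal A^*$ is.
\item[ii)] If Assumption~\ref{full} also holds and $r>\max\{1,p\}$, for instance $r=n^2+1$, then one complete round recovers $\mathcal A^*$ by\footnote{In part ii), equal positive labels are recorded as indifference. JBAS do the same in the last display of their proof of Proposition~4. Otherwise $R_2$ would miss $(e,e)$ for every positively labelled $e$.}
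\[
R_1^*=\{e:\ell(e)\neq\mathbf n\},\qquad R_2^*=\{(e,f):\ell(e)\geq\ell(f)\}.
\]
\end{itemize}
\end{cor}
\textit{Proof.} i) Pairs with label $0$ enter $R_1$ in both directions, and ties at $0$ enter $R_2$ in both directions. These entries are true indifferences by Assumptions~\ref{ordinal} and~\ref{cardinal}~ii). All other entries are true strict preferences by Assumptions~\ref{ordinal} and~\ref{cardinal}~i). Consistency follows from (\ref{nested}).

ii) At most $p<r$ pairs have a positive label, so $A\times A$ is not split. The hierarchical procedure therefore ends after one round with the displayed relations, and Proposition~\ref{main} applies.
\hfill$\square$

\subsection{Discussion of the simplification}\label{discussion}
Three changes account for the shorter proof.

First, JBAS prove the two inclusions in $R_2=R_2^*$ separately. For one of them they distinguish three cases according to the histories, and divide one case further according to which stopping rule applied. Choosing the last common set turns both inclusions into the single equivalence (\ref{key}). The stopping rules need no separate treatment, since we show directly that the procedure continues.

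Second, JBAS bound the number of rounds by describing a worst-case run. Counting the pairs that one pair leaves behind works for every run, so no worst case has to be identified. Only strict pairs enter the count, which roughly halves the bound.

Third, JBAS prove single-round recovery independently, through two auxiliary set identities and hence four inclusions. Here it is the case of Proposition~\ref{main} in which nothing is split.

The proof of Proposition~\ref{main} uses no reflexivity, transitivity or consistency. This matters for the label $\mathbf c$. JBAS assume throughout that $R_2^*$ is reflexive, and then Assumption~\ref{cardinal}~iii) with $e=f$ excludes $\mathbf c$ altogether. Proposition~\ref{main} also covers decision makers who use this label.

\subsection{Time elicitation}\label{times}
For completeness, we prove the recovery results for the other procedure of JBAS (their Proposition~1, Corollary~1 and the equivalence in Proposition~3). Let $R_1^*$ be reflexive. Each $e\in R_1^*$ has a consideration time $t_e>0$, which equals a constant $c_\infty$ for indifferent pairs and is smaller for strict pairs. Put $w(e)=1/t_e$ for strict pairs and $w(e)=0$ for indifferent pairs.

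\textbf{Time elicitation} starts with the diagonal as $R_1$. A question about $\{a,b\}$ adds those of $(a,b)$ and $(b,a)$ that lie in $R_1^*$, and records their times. For $e,f\in R_1$, we put $(e,f)$ into $R_2$ iff $t_e\leq t_f$.

The \textbf{efficient version} replaces $R_1$ by its transitive hull after each answer. It keeps asking new questions about consequences not yet compared by $R_1$ until none remain. For a deduced pair, it adds up $w$ along a path of recorded pairs. If the sum is $s$, it assigns the time $1/s$ when $s>0$ and $c_\infty$ when $s=0$.\footnote{This is the rule described in the text of JBAS. The last branch of their Algorithm~1, as printed, assigns $c_\infty$ to every pair deduced after an indifference answer, including strict ones. We follow the text.}

The first assumption below is Assumption~1 of JBAS, and the second combines their Assumptions~2 and~3.

\begin{as}\label{timeas}
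For $e,f\in R_1^*$, we have $t_e<t_f$ iff $e\succ f$, and $t_e=t_f$ iff $(e,f)\in I_{R_2^*}$.
\end{as}

\begin{as}\label{additive}
If $(a,b),(b,c),(a,c)$ are strict, then $1/t_{(a,b)}+1/t_{(b,c)}=1/t_{(a,c)}$. Two strict pairs have equal times if they agree in one coordinate and the consequences in the other coordinate are indifferent.
\end{as}

\begin{prop}\label{timeprop}
Let Assumption~\ref{timeas} hold.
\begin{itemize}
\item[i)] Time elicitation gives a faithful sub-system of $\mathcal A^*$ at every stage, and gives $\mathcal A^*$ once all questions have been asked.
\item[ii)] Under Assumption~\ref{additive}, the efficient version returns $\mathcal A^*$ iff $R_1^*$ is transitive.
\end{itemize}
\end{prop}
\textit{Proof.} i) The relation $R_1$ consists of the pairs of $R_1^*$ that lie on the diagonal or were asked about, and indifferences enter in both directions. Assumption~\ref{timeas} gives $R_2=R_2^*\cap(R_1\times R_1)$. Both claims follow.

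ii) The output $R_1$ is transitive, which gives necessity. Now let $R_1^*$ be transitive, so that $R_1\subseteq R_1^*$. For $(a,b),(b,c)\in R_1^*$, the pair $(a,c)$ is strict iff at least one of the two is. Assumption~\ref{additive} therefore gives
\begin{equation}\label{sum}
w(a,c)=w(a,b)+w(b,c),
\end{equation}
so all deduced times are correct. At termination, every $(a,b)\in R_1^*$ has $(a,b)\in R_1$ or $(b,a)\in R_1$. In the second case $w(b,a)=0$, so by (\ref{sum}) a recorded path from $b$ to $a$ consists of indifferences. These were recorded in both directions, and again $(a,b)\in R_1$. Hence $R_1=R_1^*$, and $R_2=R_2^*$ as in i).
\hfill$\square$

\section{Applying the results to decision making under uncertainty}\label{decisions}
Let $S$ be a finite set of states, $\mathcal M$ a non-empty set of probability measures on $S$, and $\mathcal G\subseteq A^S$ a set of acts. JBAS consider two decision rules from \citet{jsa2018}. The first requires a best consequence $a^*$ and a worst consequence $a_*$ that are known in advance. For $\delta\in[0,1)$, let $\mathcal N^\delta_{\mathcal A}$ consist of those $u\in\mathcal U_{\mathcal A}$ with $u(a^*)=1$ and $u(a_*)=0$ for which all expressions required to be positive in Definition~1 are at least $\delta$.

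\begin{mydef}
Relative to $\mathcal A$, an act $Y\in\mathcal G$ is
\begin{itemize}
\item[i)] \textbf{$\delta$-interval dominant} if $\mathbb E_\pi(u\circ Y)\geq\mathbb E_{\pi'}(u'\circ X)$ for all $X\in\mathcal G$, $u,u'\in\mathcal N^\delta_{\mathcal A}$ and $\pi,\pi'\in\mathcal M$;
\item[ii)] \textbf{$\mathcal A|\mathcal M$-dominant} if $\mathbb E_\pi(u\circ Y)\geq\mathbb E_{\pi}(u\circ X)$ for all $X\in\mathcal G$, $u\in\mathcal U_{\mathcal A}$ and $\pi\in\mathcal M$.
\end{itemize}
\end{mydef}

The next statement, Proposition~6 of JBAS, permits stopping as soon as a dominant act appears.

\begin{prop}
Let $\mathcal A$ be obtained at any stage of basic label elicitation under Assumptions~\ref{ordinal} and~\ref{cardinal}, or of time elicitation under Assumption~\ref{timeas}. An act that is dominant in either sense relative to $\mathcal A$ is dominant in the same sense relative to $\mathcal A^*$.
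\end{prop}
\textit{Proof.} By Corollary~\ref{single}~i) or Proposition~\ref{timeprop}~i), the sub-system $\mathcal A$ is faithful. This gives (\ref{nested}) and, for the same reason, $\mathcal N^\delta_{\mathcal A^*}\subseteq\mathcal N^\delta_{\mathcal A}$. Each inequality required for $\mathcal A^*$ is therefore among those required for $\mathcal A$.
\hfill$\square$

\section{Two stylized examples}\label{examples}
The first example shows that the bound in Proposition~\ref{main} is optimal up to one round.

\begin{bsp}\end{bsp}
Let $A=\{a_1,\dots,a_n\}$ and $u(a_i)=2^{i-n}$. Let $R_1^*$ order consequences by $u$, and let $R_2^*$ order pairs by their utility differences. There are $p=\binom n2$ strict pairs, and their differences are distinct. In each set $N$, give the $j$th weakest strict pair the label $\min\{j,r\}$, and label the other pairs as Assumption~\ref{ordinal} prescribes. Then Assumptions~\ref{ordinal}--\ref{full} hold for every $N$.

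After $t-1$ splits, the set containing the strongest pair has $p-(t-1)(r-1)$ strict pairs. It is split again whenever this number exceeds $r$, that is, whenever $t(r-1)<p-1$. So at least $\lceil\frac{p-1}{r-1}\rceil$ rounds take place. For $n=8$ and $r=5$, the worst case is therefore exactly $7$ rounds, whereas (II) allows $16$.\\

One proposition of JBAS has not been reproved above. Their Proposition~2 asserts that, under Assumptions~\ref{timeas} and~\ref{additive}, consistency of $\mathcal A^*$ is equivalent to transitivity of $R_1^*$. The second example shows that this fails as stated. None of our proofs depends on it.

\begin{bsp}\end{bsp}
Let $A=\{a,b,c,d\}$, and let $R_1^*$ consist of the diagonal and $\{a,b\}\times\{c,d\}$. Set
\[
t_{(a,c)}=t_{(b,d)}=1,\qquad t_{(a,d)}=t_{(b,c)}=2,\qquad c_\infty=3,
\]
and let $(e,f)\in R_2^*$ iff $t_e\leq t_f$. Then $R_1^*$ is transitive, Assumption~\ref{timeas} holds by construction, and Assumption~\ref{additive} imposes nothing. But $(a,c)\succ(a,d)$ forces $u(d)>u(c)$, while $(b,d)\succ(b,c)$ forces $u(c)>u(d)$. So $\mathcal A^*$ is inconsistent.

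The proof in JBAS adjoins a best consequence, which here cannot be done while keeping the times additive. Transitivity does imply consistency if $A$ already contains a best consequence $a^*$. Indeed, put $u(x)=1-\varepsilon w(a^*,x)$ with $\varepsilon>0$ small. Then (\ref{sum}) gives $u(x)-u(y)=\varepsilon w(x,y)$ on $R_1^*$, so $u$ represents $\mathcal A^*$ by Assumption~\ref{timeas}.

\section{Summary and outlook}\label{outlook}
Label elicitation is exact because two strictly ordered pairs cannot be tied in the last set that contains both. Together with a count of separated pairs, this proves the hierarchical and single-round recovery theorems of JBAS at once, and determines the worst-case number of rounds to within one.

The slow run in Example~1 comes from very uneven use of the labels. If each part of a split contains at most a fixed fraction $\alpha<1$ of the split set, then $O(\log n)$ rounds suffice. Whether real decision makers label this evenly is an empirical question that we leave open.

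\end{document}
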